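\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\title{No Adapter Beats a Random Subspace:\\ Tight Lower Bounds for Memory Efficient Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as LoRA, GaLore and Randomized Subspace Optimization (RSO) save memory by confining each step to a few parameters. For an $m\times n$ weight matrix and rank $r$, the guarantee of RSO loses a factor $m/r$. We show that gradient-based subspace selection, richer adapters and stronger subproblem solvers cannot remove this factor on smooth nonconvex losses. Put $T=L\Delta/\epsilon^2$ and $V=\sigma^2/\epsilon^2$. Methods with rank-$r$ updates need $\Theta(T(m/r+V))$ steps to reach an $\epsilon$-stationary point. This holds even if they have unlimited memory, see derivatives of every order, and can minimize globally over all rank-$r$ updates. The lower bound extends to every polynomial adapter of bounded degree, and depends only on its number of parameters. If the optimizer state is also of low rank, the sum becomes a product: $\Theta(T(1+V)\,m/r)$ steps are needed, up to the word length. RSO attains this rate from projected gradients alone. In the worst case, therefore, its saving in activations costs nothing beyond what a low-rank optimizer already pays. All bounds hold for arbitrary randomized algorithms, in any dimension above a logarithmic threshold.
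\end{abstract}

\section{Introduction}

Memory limits the size of the language models that can be trained on given hardware. Besides the weights, a training step holds activations, gradients and optimizer states. A large family of methods shrinks these objects by working in few dimensions at a time.

\textbf{Memory-efficient training algorithms.} LoRA \cite{lora} trains a low-rank correction to each weight matrix, and later variants merge many such corrections \cite{relora,cola}. GaLore \cite{galore} computes the full gradient and projects it onto its leading singular vectors. LDAdam \cite{ldadam} also keeps the discarded part in an error buffer. The RSO method of Chen et al.\ \cite{rso} solves a sequence of subproblems in random subspaces. It never forms the full gradient, so it saves activations as well. Its guarantee \cite[Theorem 5.5]{rso} is that of gradient descent with the smoothness constant multiplied by $m/r$. That paper closes by asking about other ways to partition the problem and about second-order subproblem solvers.

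\textbf{Limitations in existing theory.} The available upper bounds leave two questions open.
\begin{itemize}
\item[\textbf{L1.}] \textbf{The cost of a restricted update.} A random subspace captures an $r/m$ fraction of the squared gradient norm. One could instead choose the subspace from the gradient, use a nonlinear adapter, or solve each subproblem globally. Standard lower bounds do not exclude a gain from these options. Indeed, a loss that depends on a few hidden directions is minimized exactly by \emph{one} generic subproblem.
\item[\textbf{L2.}] \textbf{The cost of a discarded gradient.} GaLore stores full activations in order to see the whole gradient, and RSO does not. It is unclear whether this extra information can reduce the amount of data required, and how the answer depends on the size of the optimizer state.
\end{itemize}

\textbf{Main results and contributions.} We answer both questions for smooth nonconvex losses. Table~\ref{tab} summarizes the answers.
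\begin{itemize}
\item[\textbf{C1.}] \textbf{A lower bound for all adapters.} In dimension $d$, any method whose updates come from polynomial adapters with $s$ parameters and bounded degree needs $\Omega(T(d/s+V))$ steps. Each step may solve its subproblem globally. This covers low-rank, Kronecker, Hadamard and tensor-train updates, and settles \textbf{L1}.
\item[\textbf{C2.}] \textbf{A trade-off between state and data.} A method that retains $b$ bits and an $s$-dimensional restriction from each sample needs $\Omega(T(1+V)\,d/(s+b+1))$ steps. For a low-rank method, the noise term therefore grows in inverse proportion to the memory used for its state and update. This settles \textbf{L2}, up to the word length.
\item[\textbf{C3.}] \textbf{Optimality of RSO.} Minibatch RSO matches these bounds. Higher-order smoothness improves the exponent of $\epsilon$, but the factor $m/r$ remains.
\end{itemize}

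\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Class of methods & A member & Minimax number of steps\\
\midrule
Stochastic gradient methods \cite{carmon,arjevani} & SGD & $T(1+V)$\\
Rank-$r$ updates, unlimited memory & LDAdam & $T(m/r+V)$\\
Rank-$r$ updates, $O(rn)$ words of state & GaLore & $T(1+V)\,m/r$\quad$^{*}$\\
Any updates, $rn$-dimensional subproblems & RSO & $T(1+V)\,m/r$\\
\bottomrule
\end{tabular}
\caption{Complexities up to constants, for $m\le n$ and $r\le cm$. The last three rows are proved here. The rates belong to the classes, and we do not claim that every member attains them. $^{*}$Up to the word length.}
\label{tab}
\end{table}

\section{Related Works}

\textbf{Subspace methods.} Convergence guarantees for random subspaces appear in \cite{kozak,rso}, for randomized GaLore in \cite{golore}, and for chains of LoRA updates in \cite{raclora}. See \cite{primer} for an overview. Our upper bound is the standard analysis of these methods, included to show that the lower bounds are tight.

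\textbf{Lower bounds for stationary points.} Carmon et al.\ \cite{carmon} proved the bound $\Omega(T)$ for pointwise derivative oracles, and Arjevani et al.\ \cite{arjevani} proved $\Omega(TV)$ with noise. We use their scheme of random directions revealed one at a time, and the Bernoulli noise of \cite{arjevani}.

Descending along a hidden path goes back to Vavasis \cite{vavasis}. Ou et al.\ \cite{ou} and Zhou et al.\ \cite{zhou} recently showed that gradient descent has the optimal exponent in fixed dimension. The construction in \cite{ou} uses nested rooms with hidden exits. Ours is of this kind, and we follow that terminology. These results concern queries at single points. Our instance must stay hidden from an unbounded set of dimension proportional to $d$, all of which is revealed at once.

\textbf{Lower bounds with restricted information.} Huang et al.\ \cite{huang} obtained an additive bound of the same shape as Theorem~\ref{thm:adapter} for compressed communication. There the algorithm is zero-respecting and the compressor is chosen adversarially. Here the algorithm is arbitrary and chooses its own update. Joint bounds in dimension and accuracy for stochastic zeroth-order methods are studied in \cite{zhang,xia}. The instance in \cite{zhang} also combines a linear term with bumps that hide the next region. Kim \cite{kim} treats bit-constrained gradients through Gaussian mean estimation. These works do not cover global subproblem solvers or restrictions on the form of the update.

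\section{Preliminaries}

\subsection{The Training Problem}
We consider
\[
\min_{W\in\R^d} f(W):=\EE_\xi[F(W;\xi)]
\]
from a given point $W^0$. When $W$ is a matrix, it has size $m\times n$ with $m\le n$ and $d=mn$, and $\|\cdot\|$ is the Frobenius norm.

\begin{assumption}\label{a1}
The gradient of $f$ is $L$-Lipschitz, and $f(W^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{a2}
Each $F(\cdot;\xi)$ is differentiable. For all $W$, we have $\EE\nabla F(W;\xi)=\nabla f(W)$ and $\EE\|\nabla F(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.
\end{assumption}

A point is \emph{$\epsilon$-stationary} if $\|\nabla f(W)\|\le\epsilon$. We write
\[
T:=L\Delta/\epsilon^2,\qquad V:=\sigma^2/\epsilon^2 .
\]
Each step uses one fresh sample $\xi_t$, which may represent a minibatch. When $\sigma=0$, a step has access to $f$ itself. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

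\subsection{Adapters}
\begin{definition}
For integers $s,D\ge1$, an \emph{$(s,D)$-adapter} is a union of at most $2^s$ images of polynomial maps $\R^s\to\R^d$ of degree at most $D$. It is \emph{thin} if $s\log(2D)\le c_0d$, where $c_0$ is the absolute constant of Lemma~\ref{lem:ball}.
\end{definition}

An affine subspace of dimension $s$ is an $(s,1)$-adapter. The matrices of rank at most $r$ form an $(r(m+n),2)$-adapter. Kronecker products, Hadamard products of low-rank factors and tensor trains are further examples. The union allows discrete choices, such as a sparsity pattern or a layer.

Two closure properties follow from the definition. An affine image of an $(s,D)$-adapter is an $(s,D)$-adapter. A Minkowski sum of $q$ such adapters is a $(qs,D)$-adapter.

\section{Two Models of Memory-Efficient Training}

To \emph{inspect} a function on a set $Q$ is to perform any computation that depends only on its germ along $Q$. Thus two functions that agree on an open set containing $Q$ give the same result. An inspection reveals all values and derivatives at all points of $Q$, including derivatives transverse to $Q$. It can be used to minimize the function globally over $Q$.

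All coins of an algorithm form a random seed. Its maps are measurable, and are extended arbitrarily to inputs that cannot occur. Its output may be any function of what it has recorded.

\subsection{Restricted Updates}
\begin{definition}
An \emph{$(s,D)$-adapter method} uses $(s,D)$-adapters $\cK_0,\cK_1,\dots$ that contain $0$. They may depend on the seed, but not on the objective. At step $t$ the method inspects $F(\cdot;\xi_t)$ on $W^t+\cK_t$, records whatever it wishes, and moves to any point $W^{t+1}\in W^t+\cK_t$. It is a \emph{rank-$r$ method} if every $\cK_t$ is the set of matrices of rank at most $r$.
\end{definition}

A rank-$r$ method may choose its subspace from the full gradient and the entire past. Without weight decay, GaLore, LDAdam and RSO are rank-$r$ methods. A gradient step on both LoRA factors has rank at most $2r$. When $\sigma=0$, an entire LoRA phase solved to global optimality and then merged counts as one step.

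\subsection{Restricted Information}
\begin{definition}
An \emph{$(s,b)$-sketching method} keeps a record, which initially holds the seed. Step $t$ has two parts.
\begin{enumerate}
\item From the record, it chooses a thin adapter $Q_t\subset\R^d$. It inspects $F(\cdot;\xi_t)$ on $Q_t$ and appends $b$ bits to the record.
\item From the updated record, it chooses an affine subspace $E_t$ of dimension at most $s$. It appends the whole restriction $F(\cdot;\xi_t)|_{E_t}$ to the record.
\end{enumerate}
Nothing else about $\xi_t$ is kept.
\end{definition}

The sets $Q_t$ and $E_t$ may lie anywhere, so the updates are unrestricted. RSO with any solver that uses only its subproblem is an $(rn,0)$-sketching method. Part 1 allows a method to look at the full gradient first, for instance to choose a projection.

\section{Complexity Analysis}

The lower bounds below assume
\begin{equation}\label{eq:regime}
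T\ge C,\qquad d\ge C\log\big(T(2+V)\big).
\end{equation}
We say that a method \emph{fails} if there is an instance satisfying Assumptions~\ref{a1} and~\ref{a2} on which its output is $\epsilon$-stationary with probability at most $1/4$. The hard instance is built in Appendix~\ref{app:A}, and the proofs are in Appendices~\ref{app:B} and~\ref{app:C}.

\begin{theorem}[Restricted updates]\label{thm:adapter}
Let $s\log(2D)\le c_0d$. Every $(s,D)$-adapter method fails if its number of steps satisfies
\[
N\le cT\Big(\frac{d}{s\log(2D)}+V\Big).
\]
In particular, for $r\le cm$, every rank-$r$ method fails if $N\le cT(m/r+V)$.
\end{theorem}

\begin{theorem}[Restricted information]\label{thm:sketch}
Let $s,b\ge0$ and $s+b+1\le cd$. Every $(s,b)$-sketching method fails if
\[
N\le cT(1+V)\,\frac{d}{s+b+1}.
\]
\end{theorem}

\begin{corollary}[State versus data]\label{cor:state}
Let $r\le cm$. Consider a rank-$r$ method whose update is specified by two factors with $w$-bit entries. Suppose that it carries at most $S$ bits between steps, apart from the weights and the seed. It fails if
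\[
N\le cT\Big(\frac mr+V+(1+V)\,\frac{mn}{S+wr(m+n)}\Big).
\]
\end{corollary}

The corollary allows the method to read the weights and to use them as storage. The next theorem shows that RSO attains all three bounds, the last up to the word length $w$.

\begin{theorem}[RSO is optimal]\label{thm:upper}
Let $T\ge1$ and $1\le r\le r'\le m$. Run RSO with rank $r'$, take one minibatch gradient step per subproblem, and apply each update in pieces of rank at most $r$. Under Assumptions~\ref{a1} and~\ref{a2}, this finds an $\epsilon$-stationary point with probability at least $3/4$ in
\[
O\Big(T\Big(\frac mr+(1+V)\frac m{r'}\Big)\Big)
\]
steps. It is both a rank-$r$ method and an $(r'n,0)$-sketching method. Its optimizer state consists of $r'n$ numbers and a counter.
\end{theorem}

\begin{theorem}[Higher-order smoothness]\label{thm:high}
Let $\sigma=0$ and $\nu\ge1$. In Assumption~\ref{a1}, replace the smoothness condition by $L_\nu$-Lipschitz continuity of the $\nu$-th derivative. Then Theorems~\ref{thm:adapter} and~\ref{thm:sketch} hold with $T$ replaced by $T_\nu:=\Delta L_\nu^{1/\nu}\epsilon^{-(\nu+1)/\nu}$ and with constants depending on $\nu$. For $r\le cm$, the complexity of rank-$r$ methods is $\Theta_\nu(T_\nu\,m/r)$.
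\end{theorem}

\textbf{The parameter count decides.} Take $\sigma=0$. Theorem~\ref{thm:upper}, applied to a column vector, shows that random $s$-dimensional subspaces need $O(Td/s)$ steps. By Theorem~\ref{thm:adapter}, no adapter of bounded degree with $s$ parameters does better, whatever the rank of its updates. Applying Theorem~\ref{thm:sketch} to the worst layer of a network shows that the factor $\max_\ell m_\ell/r_\ell$ in \cite[Theorem 5.5]{rso} is necessary for every solver.

\textbf{Low rank is free only with a full-size state.} Suppose noise dominates, so that $V\ge m/r$. With $r'=m$, a rank-$r$ method matches the sample complexity of SGD. Corollary~\ref{cor:state} shows that this requires $\Omega(mn)$ bits for the state and the update together. With $O(rn)$ words, seeing the full gradient gains at most a factor $O(w)$ over RSO.

\textbf{Idea of the proof.} The loss has a small well that moves along a hidden path as one coordinate increases. The well must deepen as it moves, and a deep smooth well is wide enough to be seen from a distant subspace. We therefore leave its depth behind in larger fixed wells, and collect it again at a hidden exit. The path then has $\Theta(T)$ stages, each visible only from the previous one. Passing a stage requires a displacement in a new random direction. By Warren's theorem on sign patterns, a sum of fewer than $cd/(s\log(2D))$ adapters is exponentially unlikely to come close to that displacement.

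\section{Conclusion}

We determined the worst-case cost of low-dimensional training on smooth nonconvex losses. Restricting the update adds the compression ratio to the noise term. Restricting the retained information multiplies the two. RSO is optimal in both settings.

These are worst-case results with poor absolute constants, and they do not predict performance on a particular network. They also say nothing against optimizers that apply full-rank updates from full gradients, since SGD is optimal under our assumptions.

Two questions remain. The first is whether Theorem~\ref{thm:sketch} continues to bound the number of steps when a sample may be revisited. The second is whether full-rank optimizers need a large state in the non-Euclidean geometries where Adam and Muon improve on SGD. Our argument does not resolve either.

\appendix

\section{The Hard Instance}\label{app:A}

Write a point of $\R^d$ as $(x,\tau)$, with $x\in\R^{d-1}$ and $\tau\in\R$. We call $\tau$ the \emph{clock}. Balls $B(\cdot,\cdot)$ are closed and lie in $\R^{d-1}$.

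\subsection{Building Blocks}
Let $\psi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put
\[
\psi(y)=\frac{e^{-1/y}}{e^{-1/y}+e^{-1/(1-y)}}\qquad(0<y<1).
\]
This function is smooth. On $(0,1)$ it satisfies $\psi'=\psi(1-\psi)(y^{-2}+(1-y)^{-2})\ge8\psi(1-\psi)$.

Define $\omega(y)=1-\psi(\|y\|-1)$ on $\R^{d-1}$. It equals $1$ on $B(0,1)$, vanishes outside $B(0,2)$, and satisfies
\begin{equation}\label{eq:omega}
1-\omega(y)\le\|\nabla\omega(y)\|\qquad\text{whenever }\omega(y)\ge1/4 .
\end{equation}
Its derivatives have operator norms bounded independently of $d$.

Finally, put $\kappa(y)=\int_0^y(1-\psi(|z|))\,dz$. Then $|\kappa|\le1$ and $0\le\kappa'\le1$, and $\kappa(y)-y$ vanishes to infinite order at $0$.

\subsection{The Tree}
Fix $\lambda=6000$, $M=2\lambda$ and a height $h\ge2$. The root is a \emph{room} of level $h$. A room of level $\ell\ge1$ has $M+1$ ordered children of level $\ell-1$. The last child is an \emph{exit}. The others are rooms if $\ell\ge2$, and \emph{gates} if $\ell=1$. Exits and gates have no children. There are $M^h$ gates and at most $3M^h$ nodes.

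Number the nodes $0,1,\dots,J$ in depth-first preorder. The nodes $J-1$ and $J$ are exits. Write $\ell(i)$ for the level of $i$ and $\pi(i)$ for its parent. Put $\rho_i=\lambda^{\ell(i)}$ and $R=\lambda^h$.

Given unit vectors $u_1,\dots,u_J\in\R^{d-1}$, called the \emph{secrets}, define centers and times by
\[
z_0=0,\quad z_i=z_{\pi(i)}+\tfrac{\lambda}{3}\rho_iu_i,\qquad
\tau_0=0,\quad \tau_i=\tau_{i-1}+3\rho_i .
\]
The interval $(\tau_{i-1},\tau_i]$ is \emph{leg $i$}. We use three facts.
\begin{itemize}
\item[(T1)] Node $i-1$ is the parent of $i$, a sibling gate, or the exit of a sibling room. Hence $\rho_{i-1}/\rho_i\in\{\lambda,1,1/\lambda\}$.
\item[(T2)] If $i$ is $v$ or a descendant of $v$, then $\|z_i-z_v\|\le\frac{\rho_v}{3}\sum_{j\ge0}\lambda^{-j}\le\rho_v/2$.
\item[(T3)] The legs of the proper descendants of a room $v$ of level $\ell$ form an interval starting at $\tau_v$. Its length is at most $7M^\ell$, and the gates alone take $3M^\ell$.
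\end{itemize}
For (T3), the length $A_\ell$ satisfies $A_0=0$ and $A_\ell=MA_{\ell-1}+3(M+1)\lambda^{\ell-1}$. Thus $A_\ell/M^\ell\le3(1+1/M)\sum_{j\ge0}2^{-j}\le7$.

\subsection{The Objective}
Put $\omega_v(x)=\omega((x-z_v)/\rho_v)$ and $\Psi(x)=\int_0^{\|x\|}\psi(y/R-1)\,dy$. Give the root the depth $\beta_0=0$. Give every other room $v$ the depth
\[
\beta_v=\rho_{\pi(v)}-\rho_v+2(\tau_v-\tau_{\pi(v)})\in[0,\,15M^{\ell(v)+1}].
\]
On leg $i$, let $v=\pi(i)$, $\tau'=(\tau-\tau_{i-1})/\rho_i\in(0,3]$ and $\theta=\psi(\tau'-1)$. Define
\begin{align*}
z(\tau)&=(1-\theta)z_{i-1}+\theta z_i, &
\mu(\tau)&=\mathbf 1\{i\text{ is an exit}\}\,\beta_v\,\psi(\tau'-2),\\
\rho(\tau)&=(1-\theta)\rho_{i-1}+\theta\rho_i, &
a(\tau)&=\rho_v+2(\tau-\tau_v)+\mu(\tau).
\end{align*}
The \emph{moving well} on this leg is $\Phi_i(x,\tau)=a(\tau)\,\omega\big((x-z(\tau))/\rho(\tau)\big)$. It waits during the first third of the leg and travels during the second. If $i$ is an exit, it takes over the depth of the room $v$ during the last third.

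On leg $i$ we set
\begin{equation}\label{eq:g}
g(x,\tau)=\tau+\Psi(x)-\Phi_i(x,\tau)-\sum_{v'\text{ proper ancestor of }i}\beta_{v'}\omega_{v'}(x)+\mu(\tau)\,\omega_v(x).
\end{equation}
Outside the legs we set
\begin{align*}
g(x,\tau)&=\Psi(x)-\tau+2\kappa(\tau)-\big(R+2\kappa(\tau)\big)\omega_0(x) &&(\tau\le0),\\
g(x,\tau)&=\tau+\Psi(x)-\big(R+2\tau_J+2\kappa(\tau-\tau_J)\big)\omega_J(x) &&(\tau>\tau_J).
\end{align*}

\begin{lemma}\label{lem:g}
There are constants $c_1>0$ and $C_2,C_3,\dots$, independent of $d$, $h$ and the secrets, with the following properties.
\begin{itemize}
\item[(a)] The function $g$ is smooth, and $\|\nabla^jg\|_{\rm op}\le C_j$ for every $j\ge2$.
\item[(b)] $g(0,0)-\inf g\le8M^h$.
\item[(c)] $\|\nabla g(x,\tau)\|\ge c_1$ whenever $x\notin B(z_J,2\rho_J)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We first check the junction at $\tau_i$ for $1\le i<J$, with $v=\pi(i)$. On both sides the moving well has center $z_i$ and radius $\rho_i$.
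\begin{itemize}
\item If $i$ is a gate, the formula for $g$ does not change.
\item If $i$ is a room, the depth $\rho_v+2(\tau-\tau_v)$ equals $\beta_i+\rho_i+2(\tau-\tau_i)$. This is the new fixed depth plus the new moving depth.
\item If $i$ is an exit, then $\mu-\beta_v$ vanishes to infinite order at $\tau_i$, so the fixed well of $v$ disappears. Also $\rho_v+2(\tau-\tau_v)+\beta_v=\rho_{\pi(v)}+2(\tau-\tau_{\pi(v)})$, which is the moving depth on the next leg.
\end{itemize}
At $\tau=0$ and $\tau=\tau_J$, the formulas agree to infinite order by the choice of $\kappa$. Hence $g$ is smooth.

On leg $i$, put $\ell=\ell(i)$ and use the variables $(x-z_i)/\rho_i$ and $\tau'$. By (T1)--(T3), the quantities $(z-z_i)/\rho_i$, $(\rho/\rho_i)^{\pm1}$, $a/M^\ell$ and $\mu/M^\ell$ are bounded. So are their derivatives in $\tau'$, uniformly in $i$. Therefore
\begin{equation}\label{eq:der}
\|\nabla^j\Phi_i\|_{\rm op}+\|\nabla^j(\mu\omega_v)\|_{\rm op}\le C_j'M^\ell\lambda^{-j\ell}\qquad(j\ge0).
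\end{equation}
For $j\ge2$ this is at most $C_j'(2/\lambda)^\ell$. Likewise, an ancestor of level $\ell'$ contributes $O_j((2/\lambda)^{\ell'})$, and the sum over levels converges. The derivatives of $\Psi$ are bounded. The two outer pieces are bounded in the same way, using $\tau_J\le7M^h$.

(b) The depths in \eqref{eq:g} telescope to $a+\sum_{v'}\beta_{v'}-\mu=R+2\tau$. Thus $g\ge-R-\tau$ on the legs. For $\tau\le0$ we have $g\ge-R$, and for $\tau>\tau_J$ we have $g\ge-R-\tau_J-2$. Since $g(0,0)=-R$, the gap is at most $\tau_J+2\le8M^h$.

(c) Fix a point on leg $i$. Put $y=(x-z)/\rho$, $\omega_*=\omega(y)$ and $G=(a/\rho)\|\nabla\omega(y)\|$.

We claim that $\|\nabla_xg\|\ge G$. The gradient of $-\Phi_i$ in $x$ has norm $G$ and points along $x-z$. Every other term contributes a nonnegative multiple of $x-z_{v'}$, for an ancestor $v'$, and contributes only if $\|x-z_{v'}\|\ge\rho_{v'}$. This includes $\Psi$, with $v'$ the root. By (T1) and (T2), $\|z-z_{v'}\|\le\rho_{v'}/2$. Hence $\langle x-z_{v'},x-z\rangle\ge0$ wherever that term contributes, and the claim follows.

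Next, $\|\dot z\|+|\dot\rho|\le C$, so
\[
\partial_\tau g=1-2\omega_*+\dot\mu\,(\omega_v-\omega_*)+e,\qquad |e|\le CG .
\]
We have $a\ge\rho_v\ge\rho$ and $\dot\mu\ge0$. Suppose $\dot\mu>0$. Then $i$ is the exit of $v$, with $z=z_i$ and $\rho=\rho_v/\lambda$. By (T2), $\omega_v=1$ wherever $\omega_*>0$. All gates below $v$ precede $i$, so (T3) gives $a\ge6M^{\ell(v)}$. Therefore $\dot\mu\le C\beta_v/\rho\le Ca/\rho$. In all cases, $2+\dot\mu\le Ca/\rho$.

If $\omega_*\le1/4$, it follows that $\partial_\tau g\ge1/2-CG$. If $\omega_*>1/4$, then \eqref{eq:omega} gives
\[
\partial_\tau g\le-1+(2+\dot\mu)(1-\omega_*)+CG\le-1+C'G .
\]
In both cases $|\partial_\tau g|+C\|\nabla_xg\|\ge1/2$.

For $\tau\le0$, we have $\|\nabla_xg\|\ge\|\nabla\Psi\|=1-\omega_0$ and $\partial_\tau g\le-1+2(1-\omega_0)$. Hence $|\partial_\tau g|+2\|\nabla_xg\|\ge1$. For $\tau>\tau_J$ and $x\notin B(z_J,2\rho_J)$, we have $\partial_\tau g=1$.
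\end{proof}

\subsection{The Samples}
Let $\chi(y)=\psi(y)\psi(3-y)$, which equals $1$ on $[1,2]$ and vanishes outside $[0,3]$. Put
\[
H(x,\tau)=\sum_{k\text{ gate}}\chi(\tau-\tau_{k-1})\,\Phi_k(x,\tau).
\]
The summands are smooth and live on disjoint legs. By \eqref{eq:der} with $\ell=0$, $\|\nabla H\|\le C_H$ for an absolute constant $C_H$. For $\xi\sim{\rm Bernoulli}(p)$, define
\[
g_\xi=g-(\xi/p-1)H .
\]
Then $\EE g_\xi=g$ and $\EE\|\nabla g_\xi-\nabla g\|^2\le C_H^2(1/p-1)$.

For $i\ge1$, the \emph{terms of node $i$} in $g_\xi$ are the summands involving $\Phi_i$ or $\omega_i$. They depend only on $u_1,\dots,u_i$. They vanish unless $x$ lies in the compact tube
\[
\Gamma_i=\bigcup_{0\le\theta\le1}B\big((1-\theta)z_{i-1}+\theta z_i,\ 2((1-\theta)\rho_{i-1}+\theta\rho_i)\big).
\]
The rest of $g_\xi$ does not depend on the secrets. Put $\cD_k=\bigcup_{i>k}\Gamma_i\times\R$, which is a closed set.

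For a gate $k$, obtain $g_\xi^{[k]}$ from $g_\xi$ by deleting the terms of all nodes $i>k$. When $\xi=0$, also delete the term of node $k$ for $\tau>\tau_{k-1}+1$.

\begin{lemma}\label{lem:local}
Let $k$ be a gate.
\begin{itemize}
\item[(a)] $g_\xi=g_\xi^{[k]}$ outside $\cD_k$.
\item[(b)] $g_0^{[k]}$ is determined by $u_1,\dots,u_{k-1}$, and $g_1^{[k]}$ is determined by $u_1,\dots,u_k$.
\item[(c)] Given $u_1,\dots,u_{k-1}$, the restriction of $g_1^{[k]}$ to a given affine subspace of dimension $s$ is determined by $s+3$ linear measurements of $u_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The terms of nodes $i>k$ vanish outside $\cD_k$. When $\xi=0$, the term of node $k$ is $-(1-\chi)\Phi_k$. In the first third of leg $k$, it is centered at $z_{k-1}$ and does not involve $u_k$. In the second third it is zero. In the last third it is supported in $B(z_k,2\rho_k)\subset\Gamma_{k+1}$. This proves (a) and (b).

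For (c), $u_k$ enters only through $\|x-z(\tau)\|^2$ on leg $k$. Since $\|u_k\|=1$, this is determined by the inner products of $u_k$ with $x$, $z_{k-1}$ and $z_{\pi(k)}$. On the subspace, the vectors $x$ span at most $s+1$ dimensions.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:B}

\subsection{Thin Adapters Miss the Path}
We use Warren's theorem \cite{warren} in the form of \cite[Corollary 2.1]{gj}. If $d'\ge s$, then $d'$ real polynomials of degree at most $D$ in $s$ variables realize at most $(8eDd'/s)^s$ sign vectors in $\{-,0,+\}^{d'}$.

\begin{lemma}\label{lem:ball}
There is an absolute constant $c_0>0$ with the following property. Let $\cK\subset\R^{d'}$ be an $(s,D)$-adapter with $s\log(2D)\le2c_0d'$, and let $u$ be uniform on the unit sphere. Then
\[
\Pr\big(\exists\,y\in\cK:\ \|y-u\|\le1/160\big)\le3e^{-d'/1000}.
\]
\end{lemma}

\begin{proof}
Write $u=Z/\|Z\|$, with $Z$ standard Gaussian. We have $\|Z\|\le2\sqrt{d'}$ except with probability $e^{-d'/2}$. Also $\Pr(|Z_j|\le1/20)\le0.04$. By Hoeffding's inequality, at most $d'/16$ coordinates are this small, except with probability $e^{-d'/1000}$. On these events, all other coordinates satisfy $|u_j|\ge1/(40\sqrt{d'})$.

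If $\|y-u\|\le1/160$, then $y$ has the wrong sign on at most $1600d'/160^2=d'/16$ of those other coordinates. So the sign vectors of $y$ and $u$ differ in at most $d'/8$ places. The signs of $u$ are independent and uniform. For a fixed sign vector, Hoeffding's inequality bounds the probability of such agreement by $e^{-d'/4}$. By Warren's theorem, $\cK$ has at most $(16eDd'/s)^s$ sign vectors. This is at most $e^{d'/8}$ when $c_0$ is small. A union bound finishes the proof.
\end{proof}

From now on, the secrets are independent and uniform on the unit sphere.

\begin{lemma}\label{lem:hide}
Let $1\le k<J$ and $d\ge C$. Suppose a procedure knows $u_1,\dots,u_{k-1}$ and makes at most $(d-1)/4$ adaptive linear measurements of $u_k$. It has no other access to the secrets, and it outputs a thin adapter $Q\subset\R^d$. Then, for an absolute constant $c_2>0$,
\[
\Pr(Q\cap\cD_k\ne\emptyset)\le\delta:=CM^he^{-c_2d}.
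\]
\end{lemma}

\begin{proof}
By orthogonalizing and padding, assume that the measurements are along orthonormal vectors spanning a space $U$ of dimension $\lfloor(d-1)/4\rfloor$. By induction, the conditional law of $u_k$ is invariant under rotations that fix the directions measured so far. This has two consequences.
\begin{itemize}
\item The answers are distributed as the first coordinates of a uniform unit vector.
\item Given the answers, $u_k=\Pi_Uu_k+\gamma u$, where $\gamma^2=1-\|\Pi_Uu_k\|^2$ and $u$ is uniform on the unit sphere of $U^\perp$.
\end{itemize}
By concentration on the sphere, $\gamma^2\ge1/2$ except with probability $e^{-cd}$. Assume that this holds.

Fix $i>k$. By (T1) and (T2), $\|z_i-z_{i-1}\|\le\lambda\rho_i$. Hence $\Gamma_i$ is covered by the balls $B(\bar z,3\bar\rho)$ with
\[
\bar z=(1-\theta)z_{i-1}+\theta z_i,\qquad\bar\rho=(1-\theta)\rho_{i-1}+\theta\rho_i,
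\]
where $\theta$ ranges over the multiples of $1/(3\lambda^2)$ in $[0,1]$. Each center is a combination $\bar z=\sum_j\alpha_ju_j$ with deterministic coefficients. They satisfy $\alpha_i=\theta\lambda\rho_i/3$ and $\alpha_{i-1}\ge(1-\theta)\lambda\rho_{i-1}/3$. So some $j\in\{i-1,i\}$ has $\alpha_j\ge\lambda\bar\rho/6=1000\bar\rho$, and this index satisfies $j\ge k$.

Suppose $j=k$. Condition on the measurements, the procedure's coins and all other secrets. If $(x,\tau)\in Q$ and $\|x-\bar z\|\le3\bar\rho$, then
\[
y=\frac1{\alpha_k\gamma}\,\Pi_{U^\perp}\Big(x-\sum_{l\ne k}\alpha_lu_l\Big)
\quad\text{satisfies}\quad
\|y-u\|\le\frac{3\sqrt2}{1000}<\frac1{160}.
\]
The point $y$ lies in a fixed affine image of $Q$, and $\dim U^\perp\ge d/2$. By Lemma~\ref{lem:ball}, this has probability at most $3e^{-d/2000}$.

If $j>k$, then $Q$ is independent of $u_j$. The same argument applies to $u_j$ with $U=\{0\}$ and $\gamma=1$. A union bound over the $O(M^h)$ balls completes the proof.
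\end{proof}

\subsection{Scaling and the Idealized Run}
Put $\zeta=2C_2\epsilon/(c_1L)$ and $\alpha=2\epsilon\zeta/c_1$, and define
\[
F(W;\xi)=\alpha\,g_\xi\big((W-W^0)/\zeta\big),\qquad \frac1p=1+\frac{c_1^2V}{4C_H^2}.
\]
Let $h$ be the largest integer with $8\alpha M^h\le\Delta$. By \eqref{eq:regime}, $h\ge2$ and $cT\le M^h\le CT$. By Lemma~\ref{lem:g} and the variance bound for $g_\xi$, Assumptions~\ref{a1} and~\ref{a2} hold. Moreover $\|\nabla f\|\ge2\epsilon$ wherever $\|\nabla g\|\ge c_1$. Both classes of methods are invariant under this change of variables, so we work with $g_\xi$ directly.

Call step $t$ \emph{informative} if $\xi_t=1$. We split the $N$ steps into consecutive \emph{epochs}, by a rule that depends only on $\xi_0,\xi_1,\dots$. Let $k_1<k_2<\cdots$ be the gates.

If there are at most $M^h$ epochs, define the \emph{idealized run} by giving the method $g_{\xi_t}^{[k_j]}$ in place of $g_{\xi_t}$ during epoch $j$. By Lemma~\ref{lem:local}(b), everything before epoch $j$ is independent of $u_{k_j},\dots,u_J$. A \emph{collision} occurs if, during some epoch $j$, the idealized run inspects or takes a restriction on a set that meets $\cD_{k_j}$.

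\begin{lemma}\label{lem:ideal}
Suppose that there are at most $M^h$ epochs with probability at least $7/8$. Suppose also that, conditionally on any seed and any such sample sequence, a collision has probability at most $1/16$. Then the method fails.
\end{lemma}

\begin{proof}
Without a collision, the real and idealized runs coincide. This follows by induction from Lemma~\ref{lem:local}(a), because the complement of $\cD_{k_j}$ is open.

Every gate precedes node $J-1$, so the idealized output is independent of $u_{J-1}$ and $u_J$. A single point is a thin adapter. By Lemma~\ref{lem:hide}, the output lies in $\cD_{J-1}$ with probability at most $\delta$, and $\delta\le1/16$ by \eqref{eq:regime}. By Lemma~\ref{lem:g}(c), all $\epsilon$-stationary points lie in $\cD_{J-1}$.

The success probability, averaged over the secrets, is therefore at most $1/8+1/16+1/16=1/4$. Some fixed choice of secrets does no better.
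\end{proof}

In each application below, $N\le Cd\,T(1+V)$. By \eqref{eq:regime}, with its constant large enough,
\begin{equation}\label{eq:union}
2N\delta\,e^{c_2d/2}\le1/16 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:adapter}}
It suffices to prove failure separately when $N\le cTd/(s\log(2D))$ and when $N\le cTV$.

\emph{First bound.} Let $q=\lfloor c_0d/(s\log(2D))\rfloor\ge1$, and use epochs of $q$ steps. If $N\le qM^h$, there are at most $M^h$ epochs.

Consider an epoch with gate $k$ that starts at step $t$. Every set inspected during it is contained in
\[
W^t+\cK_t+\cdots+\cK_{t+q-1}.
\]
This is a thin $(qs,D)$-adapter. It is independent of $u_k,\dots,u_J$, whatever the method learns during the epoch. By Lemma~\ref{lem:hide}, it meets $\cD_k$ with probability at most $\delta$. A collision thus has probability at most $N\delta$, and Lemma~\ref{lem:ideal} applies.

\emph{Second bound.} End an epoch after each informative step. If $N\le M^h/(8p)$, Markov's inequality gives fewer than $M^h$ informative steps with probability at least $7/8$. In that case there are at most $M^h$ epochs.

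Within an epoch with gate $k$, all steps before the last receive $g_0^{[k]}$. By Lemma~\ref{lem:local}(b), each set $W^t+\cK_t$ inspected in the epoch is independent of $u_k,\dots,u_J$. Each such set is thin, so a collision again has probability at most $N\delta$. Since $1/p\ge cV$, Lemma~\ref{lem:ideal} gives the second bound.

For rank $r$, take $s=r(m+n)\le2rn$ and $D=2$. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}
Let $q=\lfloor c_3d/(s+b+3)\rfloor$. Choose the absolute constant $c_3$ so that $q(s+3)\le(d-1)/4$ and $2^{qb}\le e^{c_2d/2}$. The hypothesis $s+b+1\le cd$ ensures that $q\ge1$ and that each $E_t$ is thin.

End an epoch after every $q$-th informative step. If $N\le qM^h/(8p)$, Markov's inequality gives at most $M^h$ epochs with probability at least $7/8$. Condition on the seed and on such a sample sequence, and fix an epoch with gate $k$.

For each string $\mathsf m\in\{0,1\}^{qb}$, modify the idealized run as follows. At the informative steps of this epoch, skip the inspection and append the next $b$ bits of $\mathsf m$. By Lemma~\ref{lem:local}(b), the other steps of the epoch do not involve $u_k$. The modified run therefore learns about $u_k$ only through at most $q$ restrictions. By Lemma~\ref{lem:local}(c), these amount to at most $q(s+3)$ adaptive linear measurements. Lemma~\ref{lem:hide} shows that each set $Q_t$ or $E_t$ chosen by the modified run in this epoch meets $\cD_k$ with probability at most $\delta$.

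For every value of the secrets, the idealized run agrees through this epoch with one of the $2^{qb}$ modified runs. Summing over strings and steps, a collision has probability at most $2N2^{qb}\delta$. This is at most $1/16$ by \eqref{eq:union}. Lemma~\ref{lem:ideal} applies, and
\[
\frac{qM^h}{8p}\ge cT(1+V)\frac d{s+b+1}.\qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:state}}
Put $b=S+wr(m+n)$. After each step, record the new state and the two factors of the update. This record determines the weights and everything that the method keeps. The inspected set is thin because $r\le cm$. The method is therefore a $(0,b)$-sketching method.

If $b+1\le cd$, combine Theorems~\ref{thm:adapter} and~\ref{thm:sketch}. Otherwise $mn/b\le C$, and Theorem~\ref{thm:adapter} alone gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:high}}
Take $p=1$, $\zeta=(2C_{\nu+1}\epsilon/(c_1L_\nu))^{1/\nu}$ and $\alpha=2\epsilon\zeta/c_1$. The $\nu$-th derivative of $f$ then has Lipschitz constant at most $\alpha C_{\nu+1}\zeta^{-\nu-1}=L_\nu$. The same choice of $h$ gives $M^h=\Theta_\nu(T_\nu)$, and the two proofs above are unchanged.

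For the upper bound, the regularized $\nu$-th order method finds an $\epsilon$-stationary point with $O_\nu(T_\nu)$ evaluations of $f$ and its first $\nu$ derivatives \cite{birgin} (see \cite{carmon} for this form of the bound). Move between consecutive evaluation points by changing $r$ rows at a time. Each move takes $\lceil m/r\rceil$ steps. \qed

\section{Proof of the Upper Bound}\label{app:C}

We prove Theorem~\ref{thm:upper}. Put $\varrho=m/r'$. In each outer iteration, draw $P\in\R^{m\times r'}$ from the seed, with $P^\top P=\varrho I$ and $\EE[PP^\top]=I$. A scaled random selection of coordinates will do.

Keep $W$ fixed for $n_0=\lceil8V\rceil+1$ steps and accumulate $P^\top\bar G$, where $\bar G$ is the mean of the sample gradients. Then move to
\[
W^+=W-\frac1{\varrho L}PP^\top\bar G
\]
in $\lceil r'/r\rceil$ steps, using at most $r$ columns of $P$ in each. The method stores only $P^\top\bar G$ and a counter. It uses each sample only on the subspace $\{W+PB:B\in\R^{r'\times n}\}$.

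The matrix $P$ is independent of $\bar G$, and $\EE[(PP^\top)^2]=\varrho I$. Smoothness therefore gives, conditionally on $W$,
\[
\EE f(W^+)\le f(W)-\frac{\|\nabla f(W)\|^2}{\varrho L}+\frac1{2\varrho L}\Big(\|\nabla f(W)\|^2+\frac{\sigma^2}{n_0}\Big).
\]
Sum this over $K=\lceil16\varrho T\rceil$ outer iterations. The average of $\EE\|\nabla f\|^2$ over their starting points is at most
\[
\frac{2\varrho L\Delta}K+\frac{\sigma^2}{n_0}\le\frac{\epsilon^2}4 .
\]
Stop at a uniformly random one of these points. By Markov's inequality, it is $\epsilon$-stationary with probability at least $3/4$. The number of steps is at most $K(n_0+\lceil r'/r\rceil)=O\big(T(m/r+(1+V)m/r')\big)$. \qed

\end{document}
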